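\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}

\title{Approximation thresholds for multi-label hypergraph cuts\\
with edge-dependent vertex weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hypergraph cut with edge-dependent vertex weights (EDVWs) charges each hyperedge a concave function $g$ of the share of its weight that lies on one side.
With two classes, a minimum cut can be found in polynomial time whatever the shape of $g$.
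We study the problem with any number of classes, where every class pays for its cut and every vertex pays a non-negative cost for its label.
For every continuous concave $g$, we determine the best approximation ratio up to a factor of $9$, in terms of two explicit parameters.
For symmetric $g$, the best ratio lies between $\Lambda-\ln\Lambda-1$ and $\Lambda+1$, where $\Lambda=\sup_{t\le 1/2}g(t)^{-1}\int_0^t g(s)\,ds/s$, and no constant ratio is possible if $\Lambda=\infty$.
For all label-symmetric concave penalties that satisfy a one-sided form of the chain rule, we determine the best ratio exactly.
In particular, it equals $2$ when each hyperedge is charged the Shannon entropy of its labels, and local search by two-class cuts attains this value.
The ratios do not depend on the number of labels, the hyperedge sizes or the EDVWs.
Our polynomial-time algorithms are randomized and assume that the functions involved can be evaluated efficiently.
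All lower bounds assume the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.
\end{abstract}

\section{Introduction}\label{s:intro}

In the \emph{graph} labeling problem, each vertex receives one of $k$ labels.
A vertex pays a cost that depends on its label, and an edge pays its weight if its endpoints disagree.
This problem is known as uniform metric labeling, or the Potts model, and is widely used for classification and image segmentation.
For $k=2$ it is a minimum $s$-$t$ cut problem.
For general $k$ it can be approximated within a factor of $2$~\citep{BVZ,KT}, and this is optimal under the Unique Games Conjecture (UGC)~\citep{MNRS}.

In a \emph{hypergraph}, one must also decide how to charge the many possible splits of a hyperedge~\citep{VBK}.
\citet{ZS} do this using edge-dependent vertex weights (EDVWs), which record how much each vertex contributes to each hyperedge~\citep{CR}.
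Their penalty is a function $g$ of the total EDVW on one side of the split.
They prove that for every concave $g$ the minimum $s$-$t$ cut problem is submodular and reduces to a graph cut.
Their experiments on two-class document classification show that the choice of penalty affects accuracy, and they name cuts with more than two classes as a direction for further work.

There are two standard formulations with more classes.
If the only supervision consists of vertices with fixed labels, submodularity alone gives a $2$-approximation~\citep{CEb,EVW}.
If vertices may have arbitrary label costs, as they do when a classifier supplies scores or an annotator rules out some labels, much less is known.
The general guarantee for symmetric $g$ is logarithmic in the number of vertices~\citep{CEa}, while the all-or-nothing penalty admits no constant ratio under the UGC~\citep{EV,MV}.
These results do not tell us which concave penalties remain tractable, or at what price.
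We answer this question for the formulation with label costs.

\textbf{Contributions}
Normalize the EDVWs of each hyperedge to sum to one, and let $g$ be continuous and concave on $[0,1]$, with $g(0)=g(1)=0$ and $g\not\equiv0$.
A hyperedge whose classes have weights $a=(a_1,a_2,\dots)$ pays $\sum_i g(a_i)$.
Let $\tau(g)$ be the infimum of the ratios achievable in randomized polynomial time when the labels, the hyperedges and the EDVWs are all part of the input.
Define
\begin{equation}\label{e:params}
\rho(g)=\sup_a\frac{\sum_i\big(g(a_i)+g(1-a_i)\big)}{\sum_i g(a_i)},
\qquad
\Lambda(g)=\sup_{0<t\le1/2}\frac1{g(t)}\int_0^t\frac{g(s)}{s}\,ds .
\end{equation}
We prove the following statements.
The upper bounds assume efficient evaluation of the functions involved.
The lower bounds assume the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.
\begin{enumerate}
\item[(i)] For every such $g$, we have $\max\{\rho,(\Lambda+2)/4\}\le\tau\le\rho+2\Lambda+2$.
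Thus a constant ratio is achievable if and only if both parameters are finite (Theorem~\ref{thm:all}).
\item[(ii)] If $g$ is symmetric and $\Lambda<\infty$, then $\max\{2,\Lambda-\ln\Lambda-1\}\le\tau\le\Lambda+1$ (Theorem~\ref{thm:all}).
For the truncated penalty $\min\{t,1-t,\beta\}$ in the experiments of \citet{ZS}, this gives $\tau=(1+o(1))\ln(1/\beta)$ as $\beta\to0$.
\item[(iii)] If the penalty satisfies a one-sided form of the chain rule for entropy, then $\tau=\rho$ (Theorem~\ref{thm:exact}).
This also holds for label-symmetric concave penalties that are not sums over the classes.
Under the same condition, every local optimum of the expansion algorithm of \citet{BVZ} is a $\rho$-approximation (Theorem~\ref{thm:expansion}).
\end{enumerate}
By (iii), the entropy penalty has threshold exactly $2$, as in graphs, even though the penalty of one hyperedge can grow without bound with the number of labels.
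To our knowledge, no constant ratio was known for it.
Outside the class in (iii), we do not in general determine $\tau$ exactly.

\textbf{Paper outline}
Section~\ref{s:prep} covers earlier work and the tools that we cite.
Section~\ref{s:main} contains the results: the model in Section~\ref{ss:model}, the rounding algorithm in Section~\ref{ss:round}, two lower bounds in Section~\ref{ss:lower}, the thresholds in Section~\ref{ss:thresholds}, and local search in Section~\ref{ss:expansion}.
Section~\ref{s:examples} evaluates the bounds for specific penalties, and Section~\ref{s:end} lists open questions.

\section{Preliminaries and related work}\label{s:prep}

\subsection{Graph labeling}\label{ss:graph}

We use two algorithms that were designed for graphs.
Write $[k]=\{1,\dots,k\}$, and call $x\in[0,1]^{\V\times[k]}$ a \emph{fractional labeling} of the vertex set $\V$ if $\sum_i x_{vi}=1$ for every $v$.

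\emph{Kleinberg--Tardos rounding}~\citep{KT}.
In each round, draw $i\in[k]$ and $\theta\in(0,1]$ uniformly and independently.
Give label $i$ to every unlabeled vertex of $L=\{v:x_{vi}\ge\theta\}$.
A fixed vertex lies in $L$ with probability $1/k$, so all vertices are labeled after $O(k\log|\V|)$ rounds in expectation.
Vertex $v$ ends up with label $i$ with probability $x_{vi}$.

\emph{Expansion moves}~\citep{BVZ}.
An $i$-expansion changes the labels of an arbitrary set of vertices to $i$ and keeps all other labels.
The expansion algorithm applies such moves while they lower the cost.

\subsection{Hypergraph labeling}\label{ss:hyper}

The \emph{Lov\'asz extension} of $f:2^\V\to\R$ is $\hat f(y)=\int_0^1 f(\{v:y_v\ge\theta\})\,d\theta$ for $y\in[0,1]^\V$.
If $f$ is submodular, then $\hat f$ is convex.
If, moreover, $f$ has rational values that are computable in polynomial time, then the program
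\begin{equation}\label{e:lovasz}
\textstyle\min_x\ \sum_{v,i}c_v(i)x_{vi}+\sum_i\hat f(x_{\cdot i})
\end{equation}
over fractional labelings can be solved in polynomial time for rational costs $c_v(i)$~\citep{CEa}.
The combination of~\eqref{e:lovasz} with Kleinberg--Tardos rounding is due to \citet{CEa}, whose $O(\log|\V|)$ ratio for symmetric submodular cut functions uses a variant of it.
We use the same two ingredients, but apply~\eqref{e:lovasz} to a transform of the cut function.

Concave higher-order penalties are often minimized by expansion moves in computer vision~\citep{KLT}, and entropy is among those used~\citep{BIOB}.
The guarantee of \citet{GAK} for higher-order Potts penalties grows with the smaller of the hyperedge size and the number of labels.
For a single hyperedge with the entropy penalty and lists of allowed labels, our problem is minimum entropy set cover, where the greedy algorithm has the optimal additive error of one nat~\citep{CFJ}.
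\citet{LE} bound the entropy of a closely related coupling in terms of mutual information.
Maximization problems with related objectives are studied by \citet{GSD} and \citet{BFF}, and the latter obtain a threshold that depends explicitly on a concave function.

\subsection{Integrality gaps and hardness}\label{ss:gaps}

Let $\Gamma$ be a finite set of cost functions $[k]^r\to[0,1]$, of possibly different arities $r$.
An instance over $\Gamma$ asks to minimize a non-negative weighted sum of such functions, each applied to a tuple of variables.
Denote its optimum by $\OPT$.
The \emph{basic linear program} chooses a fractional labeling $x$ and, for each term, a distribution over labelings of its tuple with marginals given by $x$.
It minimizes the total expected cost, and we denote its optimum by $\LP$.
The following result, which extends that of \citet{MNRS}, is our only use of the UGC~\citep{Khot}.

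\begin{theorem}[\citealp{EVW}, Section~4 of the full version]\label{thm:evw}
Suppose that $\Gamma$ contains the function $(i,j)\mapsto\mathbf 1[i\ne j]$, and that some instance over $\Gamma$ has $\OPT>\alpha\cdot\LP$.
Under the UGC, it is NP-hard to approximate instances over $\Gamma$ within a factor of $\alpha$.
\end{theorem}

\section{Multi-label hypergraph cuts with EDVWs}\label{s:main}

\subsection{The labeling model with EDVWs}\label{ss:model}

A hypergraph with EDVWs has a vertex set $\V$ and a collection $\E$ of hyperedges, with repetitions allowed.
Each hyperedge $e$ has at least two vertices, a weight $\kappa(e)>0$, and EDVWs $\gamma_e(v)>0$ for $v\in e$.
We write $\gamma_e(S)=\sum_{v\in S\cap e}\gamma_e(v)$ for $S\subseteq\V$ and normalize so that $\gamma_e(e)=1$.

A \emph{profile} is a continuous concave function $g\not\equiv0$ on $[0,1]$ with $g(0)=g(1)=0$.
It is positive on $(0,1)$, and it is \emph{symmetric} if $g(t)=g(1-t)$.
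The associated cut function $\cut_g(S)=\sum_e\kappa(e)g(\gamma_e(S))$ is submodular~\citep[Theorem~3.2]{ZS}.
With more than two classes, it is useful to allow a wider family of penalties.

\begin{definition}[Impurity]
An impurity is a function $G$ on probability vectors of all finite lengths that is continuous and concave for each length, is unchanged by permuting entries or inserting zeros, and satisfies $G(1)=0<G(\frac12,\frac12)$.
Its two-class restriction is the symmetric profile $h(t)=G(t,1-t)$.
It is separable if $G(a)=\sum_i g(a_i)$ for a profile $g$.
\end{definition}

Given label costs $c_v:[k]\to\R_{\ge0}$, we seek a labeling $\sigma:\V\to[k]$ that minimizes
\begin{equation}\label{e:objective}
F_G(\sigma)=\sum_{v\in\V}c_v(\sigma(v))+\sum_{e\in\E}\kappa(e)\,
G\big(\gamma_e(\sigma^{-1}(1)),\dots,\gamma_e(\sigma^{-1}(k))\big).
\end{equation}
In the separable case the second sum equals $\sum_i\cut_g(\sigma^{-1}(i))$, and we write $g$ in place of $G$ in $F_G$ and in the notation below.

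\begin{definition}[Approximation threshold]
The threshold $\tau(G)$ is the infimum of all $\alpha$ for which some randomized algorithm, running in expected polynomial time, returns a labeling of expected cost at most $\alpha\cdot\OPT$ on every instance of~\eqref{e:objective} with rational data.
It is $\infty$ if there is no such $\alpha$.
\end{definition}

For an impurity $G$ and a profile $g$, put
\[
\rho(G)=\sup_a\frac{\sum_i h(a_i)}{G(a)},\qquad
I(t)=\int_0^t\frac{g(s)}s\,ds,\qquad
\lambda(t)=\frac{I(t)}{g(t)},\qquad
\Lambda(g)=\sup_{0<t\le1/2}\lambda(t).
\]
Here $a$ ranges over probability vectors with at least two positive entries.
This agrees with~\eqref{e:params}, since $h(t)=g(t)+g(1-t)$ in the separable case.
Taking $a=(\frac12,\frac12)$ shows that $\rho\ge2$.
If $g$ is symmetric, then $\rho(g)=2$.

Two conventions apply from now on.
For upper bounds on $\tau$, we assume that the functions of one variable that occur ($g$, $h$ and, when finite, $I$) can be evaluated to any fixed relative accuracy in polynomial time.
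By the \emph{hardness assumptions} we mean the UGC together with $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

\begin{lemma}[Consequences of concavity]\label{lem:concave}
Let $G$ be an impurity and $g$ a profile.
\begin{enumerate}
\item[(i)] Replacing two entries of $a$ by their sum does not increase $G(a)$. In particular, $G(a)\ge h(a_i)$ for every $i$.
\item[(ii)] If $\phi$ is concave on $[0,b]$ and $\phi(0)=0$, then $\phi(s)/s$ is non-increasing and $\phi$ is subadditive.
\item[(iii)] If $0\le y\le u\le1$ and $u>0$, then $g(y)-g(u)\le u\,g(y/u)$.
\item[(iv)] On $[0,\frac12]$, the function $g(s)+2g(\frac12)s$ is non-decreasing, and $2g(\frac12)s\le g(s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), note that $(x,y,\dots)$ is a convex combination of $(x+y,0,\dots)$ and $(0,x+y,\dots)$, on which $G$ takes the same value.
The other parts use the fact that the slope of a chord of a concave function does not increase when its endpoints move to the right.
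This gives the first claim of (ii), and then $\phi(x)+\phi(y)\ge(x+y)\cdot\phi(x+y)/(x+y)$.
Part (iii) is trivial for $y=u$.
For $y<u$, the chords over $[y,u]$ and $[y/u,1]$ give
\[
\frac{g(u)-g(y)}{u-y}\ge\frac{-g(y/u)}{1-y/u}=\frac{-u\,g(y/u)}{u-y}.
\]
For (iv), every chord within $[0,\frac12]$ has slope at least $-2g(\frac12)$, which is the slope over $[\frac12,1]$.
The last inequality follows from (ii).
\end{proof}

Part (ii) also gives $I(t)\ge g(t)$, so $\Lambda\ge1$.

\subsection{Rounding a transformed cut function}\label{ss:round}

Kleinberg--Tardos rounding removes pieces from a hyperedge one at a time.
We charge each step by a concave function of the removed weight and the remaining weight.

\begin{definition}[Splitting bound]
A splitting bound for $G$ is a non-negative concave function $D$ on $\{(x,y):x,y\ge0,\ x+y\le1\}$ with $D(x,y)=D(y,x)$ and $D(x,0)=0$, such that every probability vector satisfies
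\begin{equation}\label{e:splitting}
\textstyle G(a_1,\dots,a_n)\le\sum_{j=1}^n D(a_j,\ a_{j+1}+\dots+a_n).
\end{equation}
Its transform is $\psi(t)=\int_0^1D\big(st,s(1-t)\big)\,ds/s$.
\end{definition}

If $\psi$ is finite, it is concave and symmetric and vanishes at $0$ and $1$.
Hence $\cut_\psi$ is again a submodular cut function with the same EDVWs.

\begin{theorem}\label{thm:round}
Let $D$ be a splitting bound for $G$ whose transform $\psi$ is finite and can be evaluated to any fixed relative accuracy in polynomial time.
For every fixed $\epsilon>0$, one can find in expected polynomial time a random labeling $\sigma$ with
\[
\Ex F_G(\sigma)\le(1+\epsilon)\min_{\sigma^*}F_\psi(\sigma^*).
\]
In particular, if $\alpha\ge1$ and $\sum_i\psi(a_i)\le\alpha G(a)$ for all $a$, then $\tau(G)\le\alpha$.
\end{theorem}

\begin{proof}
We first analyze the rounding of an arbitrary fractional labeling $x$, and then choose $x$.

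Let the rounds occur at the times $z_1<z_2<\cdots$ of an independent Poisson process of rate $k$.
Let $L_j$ be the set drawn in round $j$, and let $U_z$ be the set of vertices that are unlabeled just before time $z$.
Sets containing a fixed vertex $v$ arrive at rate $1$, so
\begin{equation}\label{e:survive}
\Pr(v\in U_z)=\exp(-z)\qquad\text{for every }v.
\end{equation}
Fix a hyperedge $e$.
Its label classes are unions of the pieces $L_j\cap U_{z_j}$.
By Lemma~\ref{lem:concave}(i) and~\eqref{e:splitting}, its impurity is at most
$\sum_jD\big(\gamma_e(U_{z_j}\cap L_j),\gamma_e(U_{z_j}\setminus L_j)\big)$.
Rounds arrive at rate $k$ and draw their sets independently of the past.
The expectation of this sum is therefore
\[
k\int_0^\infty\Ex\,D\big(\gamma_e(U_z\cap L),\gamma_e(U_z\setminus L)\big)\,dz,
\]
where $L$ is distributed as $L_1$ and is independent of $U_z$.
Condition on $L$ and put $t=\gamma_e(L)$.
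By~\eqref{e:survive}, the two arguments of $D$ have means $t\exp(-z)$ and $(1-t)\exp(-z)$.
Jensen's inequality and the substitution $s=\exp(-z)$ bound the last display by
\[
k\,\Ex\,\psi(\gamma_e(L))=\sum_{i=1}^k\int_0^1\psi\big(\gamma_e(\{v:x_{vi}\ge\theta\})\big)\,d\theta .
\]
The expected label cost is $\sum_{v,i}c_v(i)x_{vi}$.
Summing over the hyperedges, we see that $\Ex F_G(\sigma)$ is at most the objective of~\eqref{e:lovasz} at $x$, with $f=\cut_\psi$.
At an integral point $\sigma^*$, that objective equals $F_\psi(\sigma^*)$.

It remains to solve~\eqref{e:lovasz} within a factor of $1+\epsilon$.
Choose a rational $\eta>0$ with $(1+\eta)^2\le1+\epsilon$, and let $\delta$ be the smallest EDVW.
Take the points $b_j=\frac12(1+\eta)^{-j}$, from $j=0$ until the first one below $\delta$, and compute rationals $y_j\in[\psi(b_j)/(1+\eta),\psi(b_j)]$.
Let $\psi_0$ be the least concave function that vanishes at $0$ and $1$ and is at least $y_j$ at $b_j$ and $1-b_j$.
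Then $\psi_0\le\psi$.
Also, $\psi_0$ is symmetric, and hence non-decreasing on $[0,\frac12]$.
For $t\in[b_{j+1},b_j]$, Lemma~\ref{lem:concave}(ii) gives
\[
\psi(t)\le(1+\eta)\psi(b_{j+1})\le(1+\eta)^2\psi_0(t).
\]
Every value $\gamma_e(S)$ lies in $\{0,1\}\cup[\delta,1-\delta]$, so $\cut_{\psi_0}\le\cut_\psi\le(1+\epsilon)\cut_{\psi_0}$.
We take $x$ to be an exact solution of~\eqref{e:lovasz} for the rational submodular function $\cut_{\psi_0}$.
\end{proof}

The proof treats each hyperedge separately.
Different hyperedges may thus use different impurities, and the ratio is then the largest of their ratios.

\subsection{Two lower bounds}\label{ss:lower}

We construct one family of integrality gaps for $\rho$ and another for $\Lambda$.
In both, each vertex has a \emph{list} of allowed labels.
A label in the list costs zero, and any other label costs more than the hyperedges can cost in total.
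Optimal labelings therefore respect the lists.

\begin{lemma}\label{lem:gap}
Under the hardness assumptions, an instance of~\eqref{e:objective} with $\OPT>\alpha\cdot\LP$ implies $\tau(G)\ge\alpha$.
\end{lemma}

\begin{proof}
Let $\Gamma$ consist of $\mathbf 1[i\ne j]$ and the cost functions of the instance, scaled into $[0,1]$.
The first of these is a multiple of the penalty of a hyperedge with two vertices of equal weight.
If a variable is repeated within a tuple, we add the corresponding EDVWs, and we discard a hyperedge that is left with one vertex.
Every instance over $\Gamma$ is thus an instance of~\eqref{e:objective}, and its weights can be made rational with arbitrarily small relative error.
A randomized algorithm with expected ratio below $\alpha$ achieves ratio $\alpha$ with probability at least $2/3$ after constantly many repetitions, by Markov's inequality.
Theorem~\ref{thm:evw} would then give $\mathrm{NP}\subseteq\mathrm{BPP}$.
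\end{proof}

In the first construction, the linear program separates all classes of a hyperedge at once, on a single rare event.
An integral labeling has to separate each class on a different event.
For two classes this is the gap example of \citet{KT}.
It is also related to the simplex-lattice instances for the all-or-nothing penalty~\citep{EV,MV}.

\begin{theorem}\label{thm:rho}
Under the hardness assumptions, every impurity satisfies $\tau(G)\ge\rho(G)$.
\end{theorem}

\begin{proof}
By continuity, it suffices to prove $\tau(G)\ge H/G(a)$, where $a$ has $m\ge2$ positive rational entries and $H=\sum_jh(a_j)$.
Let $k$ be large.
The vertices are the $(m-1)$-subsets $Q$ of $[k]$, and the list of $Q$ is $[k]\setminus Q$.
For each sequence $(p_1,\dots,p_m)$ of distinct labels, put $P=\{p_1,\dots,p_m\}$ and create a hyperedge on the vertices $Q_j=P\setminus\{p_j\}$, where $Q_j$ has EDVW $a_j$.
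The hyperedges have equal weights that sum to one.

Give each vertex the uniform distribution on its list, which has size $k-m+1$.
On a hyperedge, choose uniformly among the following $k-m+1$ labelings: the $k-m$ constant labelings with a label outside $P$, and the labeling $Q_j\mapsto p_j$.
The marginals are correct, so $\LP\le G(a)/(k-m+1)$.

We claim that $\OPT\ge(1-C/k)H/k$ for a constant $C$ independent of $k$.
Let $\sigma$ be optimal.
We may assume that its cost is at most $H/k$.
By Lemma~\ref{lem:concave}(i), a hyperedge with more than one label has impurity at least $h_0=h(\min_ja_j)>0$.
In a random hyperedge, $(Q_1,Q_2)$ is a uniformly random pair of sets that differ by one exchange.
Such a pair thus receives different labels with probability at most $H/(h_0k)$.

Two independent uniform vertices are disjoint with probability at least $1-m^2/k$.
Given that they are disjoint, we can pass from one to the other by $m-1$ exchanges in random order, and by symmetry each step is a uniformly random pair of the above kind.
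Hence two independent vertices receive the same label with probability at least $1-C/k$, where $C=m^2+mH/h_0$.
It follows that some label $\ell$ is used by at least a fraction $1-C/k$ of the vertices.

For a random hyperedge, the $m$ events $p_j=\ell$ are disjoint, and each has probability $1/k$.
Given $p_j=\ell$, the vertex $Q_j$ is uniform among the sets that avoid $\ell$.
These sets include all vertices labeled $\ell$, so $\sigma(Q_j)=\ell$ with conditional probability at least $1-C/k$.
The other vertices of the hyperedge contain $\ell$ and cannot take this label.
When $\sigma(Q_j)=\ell$, class $\ell$ therefore has weight exactly $a_j$, and the impurity is at least $h(a_j)$.
Summing over $j$ proves the claim.
Now let $k\to\infty$ and apply Lemma~\ref{lem:gap}.
\end{proof}

In the second construction, the linear program splits a hyperedge into equal classes, whereas integral labelings can do no better than classes of geometrically decreasing weights.
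This contrast is familiar from partition systems for set cover~\citep{Feige} and from lower bounds for correlated sampling~\citep{BGH}.
Here we need one labeling to miss the equal split on almost every hyperedge, and the next lemma ensures this.

Fix $m\ge2$ and let $n=mR$.
A \emph{grouping} $\pi$ is a partition of $[n]$ into $R$ groups of size $m$.
Let $T_\pi$ be the family of its \emph{transversals}, the $R$-sets that contain one element of each group.
For a labeling $\sigma$ of all $R$-subsets of $[n]$, let $q_\ell(\pi)$ be the fraction of $T_\pi$ with label $\ell$, and let $\bar q_\ell$ be the fraction of all $R$-sets with label $\ell$.
For uniformly random $\pi$, symmetry gives $\Ex q_\ell(\pi)=\bar q_\ell$.

\begin{lemma}\label{lem:grouping}
For fixed $m$, we have $\Ex\sum_\ell(q_\ell(\pi)-\bar q_\ell)^2\to0$ as $R\to\infty$, uniformly in $\sigma$.
\end{lemma}

\begin{proof}
Give functions on $R$-sets the inner product of the uniform distribution, and let $f_\ell$ be the indicator of label $\ell$, so that $\sum_\ell\|f_\ell\|^2=1$.
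Let $(W_jf)(A)$ be the average of $f$ over the $R$-sets $A'$ with $|A\cap A'|=j$.
These sets form a fraction
\[
p_j=\binom Rj\binom{n-R}{R-j}\Big/\binom nR
\]
of all $R$-sets.
The matrix $W_j$ is symmetric, and summing the squares of its entries gives $\operatorname{tr}W_j^2=1/p_j$.

The matrices $W_j$ belong to the Johnson scheme.
The orthogonal complement of the constant functions is a direct sum of common eigenspaces, of dimensions $\binom ni-\binom n{i-1}$ for $1\le i\le R$~\citep[Chapter~6]{GM}.
Since $R\le n/2$, each of these dimensions is at least $n-1$ when $n\ge8$.
Every eigenvalue of $W_j$ on this complement thus has absolute value at most $((n-1)p_j)^{-1/2}$, and it also has absolute value at most $1$.
Consequently,
\begin{equation}\label{e:spectral}
\textstyle\sum_\ell\langle f_\ell,W_jf_\ell\rangle-\sum_\ell\bar q_\ell^{\,2}
\le\min\big\{1,((n-1)p_j)^{-1/2}\big\}.
\end{equation}

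Draw $\pi$, and then draw two independent uniform transversals $A,A'$ of $\pi$.
The size $J=|A\cap A'|$ is binomial with parameters $R$ and $1/m$.
Given $J=j$, the pair is uniform among all pairs with intersection size $j$, because its distribution is invariant under permutations of $[n]$.
Hence
\[
\textstyle\Ex\sum_\ell q_\ell(\pi)^2=\Pr(\sigma(A)=\sigma(A'))=\Ex\sum_\ell\langle f_\ell,W_Jf_\ell\rangle .
\]
Fix $K>0$.
By Chebyshev's inequality, $|J-R/m|\le K\sqrt R$ with probability at least $1-K^{-2}$.
Let $b(N,i)$ be the probability of $i$ successes in $N$ trials with success probability $1/m$.
Then $p_j=b(R,j)\,b(n-R,R-j)/b(n,R)$.
If $|j-R/m|\le K\sqrt R$, all three probabilities are taken within $K\sqrt R$ of the respective mean, so each is $\Theta_{m,K}(R^{-1/2})$ by the de~Moivre--Laplace theorem.
By~\eqref{e:spectral}, the quantity in the lemma is at most $K^{-2}+O_{m,K}(R^{-1/4})$.
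Let $R\to\infty$ and then $K\to\infty$.
\end{proof}

\begin{theorem}\label{thm:geometric}
Let $g$ be a profile, let $m\ge2$ and $M\ge1$ be integers, and put $t=1/(mM)$ and $\omega=1-1/m$.
Under the hardness assumptions,
\begin{equation}\label{e:geometric}
\tau(g)\ \ge\ \frac{\sum_{j\ge0}g(t\omega^j)}{m\,g(t)}\ \ge\ \frac1m+\Big(1-\frac1m\Big)\lambda(t).
\end{equation}
\end{theorem}

\begin{proof}
A block has the labels $[n]$ and one vertex for each $R$-subset $A$ of $[n]$, whose list is $A$ itself.
Take $M$ blocks with disjoint vertex sets and disjoint label sets.
For each grouping $\pi$, create one hyperedge consisting of the copies of $T_\pi$ in all $M$ blocks, with equal EDVWs.
The hyperedges have equal weights that sum to one.

Give each vertex the uniform distribution on its list.
On the hyperedge of $\pi$, choose a uniformly random group of $\pi$ and label each transversal by its element in that group.
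The marginals are correct, and there are $mM$ classes of weight $t$.
Hence $\LP\le mMg(t)$.

Now consider a labeling that respects the lists.
Put $\phi(s)=g(s/M)$ for $s\in[0,1]$.
The labels of one block contribute $\Ex\sum_\ell\phi(q_\ell(\pi))$ to the cost.
Put $w_i=\omega^{i-1}/m$ for $i\ge1$, so that $\sum_iw_i=1$.
For fixed $d$, the fraction of $R$-sets that meet a given set of $d$ labels tends to $1-\omega^d=w_1+\dots+w_d$ as $R\to\infty$.
This fraction bounds the sum of any $d$ of the numbers $\bar q_\ell$.
By Lemma~\ref{lem:grouping} and Markov's inequality, with probability $1-o(1)$ we have $\max_\ell|q_\ell(\pi)-\bar q_\ell|=o(1)$.
For such $\pi$ and each fixed $d$,
\begin{equation}\label{e:top}
\text{any $d$ of the numbers $q_\ell(\pi)$ sum to at most }w_1+\dots+w_d+o(1).
\end{equation}
All error terms are uniform in the labeling.

Fix $r$, and let $\phi_r$ interpolate $\phi$ linearly between the points $0,w_r,\dots,w_1,1$.
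By concavity, $0\le\phi_r\le\phi$ and
\[
\textstyle\phi_r(s)=\beta_0s-\sum_{j=1}^r\beta_j(s-w_j)^+
\]
for some $\beta_j\ge0$, where $z^+=\max\{z,0\}$.
At most $1/w_j$ of the numbers $q_\ell(\pi)$ exceed $w_j$.
Applying~\eqref{e:top} to these numbers gives
$\sum_\ell(q_\ell(\pi)-w_j)^+\le\sum_{i\ge1}(w_i-w_j)^++o(1)$.
Both $(q_\ell(\pi))$ and $(w_i)$ sum to one, so
\[
\sum_\ell\phi(q_\ell(\pi))\ge\sum_\ell\phi_r(q_\ell(\pi))
\ge\sum_{i\ge1}\phi_r(w_i)-o(1)\ge\sum_{i=1}^r g(t\omega^{i-1})-o(1).
\]
The remaining groupings contribute a non-negative amount.
Adding the $M$ blocks gives $\OPT\ge M\sum_{j<r}g(t\omega^j)-o(1)$.
Letting $R\to\infty$ and then $r\to\infty$, we obtain the first inequality in~\eqref{e:geometric} from Lemma~\ref{lem:gap}.

For the second inequality, recall that $g(s)/s$ is non-increasing.
For $j\ge1$, its integral over $[t\omega^j,t\omega^{j-1}]$ is thus at most $(\omega^{-1}-1)g(t\omega^j)=g(t\omega^j)/(m-1)$.
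Hence $\sum_{j\ge0}g(t\omega^j)\ge g(t)+(m-1)I(t)$.
\end{proof}

\subsection{Approximation thresholds}\label{ss:thresholds}

We now show that, up to a constant factor, these two constructions account for the hardness of every profile.

\begin{theorem}\label{thm:all}
Let $g$ be a profile, and write $\rho=\rho(g)$ and $\Lambda=\Lambda(g)$.
Then
\begin{equation}\label{e:general}
\max\{\rho,(\Lambda+2)/4\}\le\tau(g)\le\rho+2\Lambda+2 .
\end{equation}
If $g$ is symmetric and $\Lambda<\infty$, then
\begin{equation}\label{e:symmetric}
\max\{2,\Lambda-\ln\Lambda-1\}\le\tau(g)\le\Lambda+1 .
\end{equation}
The lower bounds hold under the hardness assumptions, and the upper bounds under the evaluation convention of Section~\ref{ss:model}.
\end{theorem}

\begin{proof}
We prove the upper bounds first and then the lower bounds.

(i) Assume $\Lambda<\infty$, and put $\Delta(x,y)=g(x)+g(y)-g(x+y)$.
With $\Delta$ in place of $D$, the sum in~\eqref{e:splitting} telescopes to $\sum_jg(a_j)$.
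Hence~\eqref{e:splitting} holds for every $D\ge\Delta$.
Write $u=x+y$ and $\mu=\min\{x,y\}$.
Lemma~\ref{lem:concave}(iii) gives
\begin{equation}\label{e:increment}
\Delta(x,y)\le g(\mu)+u\,g\big(\max\{x,y\}/u\big).
\end{equation}
Here and below, a term of the form $u\,\phi(\cdot/u)$ is zero when $u=0$.
Define
\[
D(x,y)=g(\mu)+2g(\tfrac12)\mu+u\,h(x/u).
\]
By Lemma~\ref{lem:concave}(iv), the first two terms form a non-decreasing concave function of the concave function $\mu$.
The last term is the perspective of $h$, which is concave as well.
By~\eqref{e:increment}, $D$ is a splitting bound.
With $s=\min\{t,1-t\}$, its transform is
\[
\psi(t)=I(s)+2g(\tfrac12)s+h(t)\le(\Lambda+1)g(s)+h(t).
\]
At most one entry of a probability vector exceeds $\frac12$.
If $a_1$ does, then $g(1-a_1)\le\sum_{i\ge2}g(a_i)$ by subadditivity.
In either case $\sum_ig(\min\{a_i,1-a_i\})\le2\sum_ig(a_i)$.
Therefore $\sum_i\psi(a_i)\le(2\Lambda+2+\rho)\sum_ig(a_i)$, and Theorem~\ref{thm:round} gives the upper bound in~\eqref{e:general}.

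If $g$ is symmetric, it is non-decreasing on $[0,\frac12]$.
The right side of~\eqref{e:increment} is then $g(\mu)+u\,g(x/u)$, which is itself a splitting bound.
Its transform is $I(s)+g(t)\le(\Lambda+1)g(t)$, and the upper bound in~\eqref{e:symmetric} follows.

(ii) Theorem~\ref{thm:rho} gives $\tau\ge\rho\ge2$.
For $t_0\in(0,\frac12]$, take $m=2$ and $M=\lfloor1/(2t_0)\rfloor$ in Theorem~\ref{thm:geometric}.
Then $t_0\le t\le2t_0$, so $I(t)\ge I(t_0)$ and $g(t)\le2g(t_0)$.
Thus $\tau\ge\frac12+\lambda(t_0)/4$, which completes the proof of~\eqref{e:general}.

Now let $g$ be symmetric.
For any $m\ge2$, take $M=\lceil1/(mt_0)\rceil$, so that $1\le t_0/t\le1+mt_0$.
Since $g$ is non-decreasing on $[0,\frac12]$, we have $g(t)\le g(t_0)$ and $I(t)\ge I(t_0)-g(t_0)\ln(t_0/t)$.
Theorem~\ref{thm:geometric} then gives
\begin{equation}\label{e:refined}
\tau(g)\ge(1-1/m)\big(\lambda(t_0)-\ln(1+mt_0)\big).
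\end{equation}
If $\Lambda<3$, then $\Lambda-\ln\Lambda-1<2\le\tau$.
Otherwise take $m=\lfloor\Lambda\rfloor+1$.
Then $1+mt_0\le(\Lambda+3)/2\le\Lambda$, and the supremum over $t_0$ gives
$\tau\ge(1-1/m)(\Lambda-\ln\Lambda)\ge\Lambda-\ln\Lambda-1$.
\end{proof}

The upper bound in~\eqref{e:general} is at most $9$ times the lower bound.
The criterion for a constant ratio also extends to many impurities that are not separable.

\begin{corollary}
Suppose that an impurity satisfies $G(a)\le C\sum_ih(a_i)$ for some constant $C$ and all $a$.
Under the hardness assumptions and the evaluation convention for the profile $h$, we have $\tau(G)<\infty$ if and only if $\rho(G)<\infty$ and $\Lambda(h)<\infty$.
\end{corollary}

\begin{proof}
If $\rho(G)=\infty$, apply Theorem~\ref{thm:rho}.
Otherwise $F_G$ and $F_h$ are within constant factors of each other, and we apply~\eqref{e:general} to the symmetric profile $h$.
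\end{proof}

We next identify a class of impurities, separable or not, for which the first lower bound is exact.

\begin{definition}[Chain inequality]
An impurity satisfies the chain inequality if, for every $u\in[0,1]$ and every probability vector $y$,
\begin{equation}\label{e:chain}
G(1-u,uy_1,\dots,uy_n)\le h(u)+u\,G(y).
\end{equation}
\end{definition}

For Shannon entropy, \eqref{e:chain} is the chain rule and holds with equality.

\begin{theorem}\label{thm:exact}
Let $G$ be an impurity that satisfies the chain inequality, with $h$ efficiently evaluable.
Then $\tau(G)\le\rho(G)$, and under the hardness assumptions $\tau(G)=\rho(G)$.
\end{theorem}

\begin{proof}
Let $D(x,y)=(x+y)\,h(x/(x+y))$, with $D(0,0)=0$.
This function is concave, symmetric and homogeneous of degree one, and it vanishes on the axes.
Applying~\eqref{e:chain} with $u=1-a_1$ and using homogeneity proves~\eqref{e:splitting} by induction on $n$.
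The transform of $D$ is $\psi=h$.
Theorem~\ref{thm:round} gives the upper bound, and Theorem~\ref{thm:rho} gives the lower bound.
\end{proof}

For separable impurities, the following conditions are easy to check.

\begin{lemma}\label{lem:chain}
The separable impurity of a profile $g$ satisfies the chain inequality if
\begin{enumerate}
\item[(i)] $g$ is twice differentiable on $(0,1)$ and $tg''(t)$ is non-increasing, or
\item[(ii)] $g$ is linear on $[0,\frac12]$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the separable case, \eqref{e:chain} reads $\sum_jg(uy_j)-g(u)\le u\sum_jg(y_j)$.
We may assume $u>0$.

(i) The function $\chi(s)=ug(s)-g(us)$ has $\chi(0)=0$ and $\chi''(s)=\frac us\big(sg''(s)-us\,g''(us)\big)\le0$.
It is therefore subadditive, and $\sum_j\chi(y_j)\ge\chi(1)=-g(u)$, as required.

(ii) Let $y_1$ be a largest entry.
For $j\ge2$ we have $y_j\le\frac12$, so $g(uy_j)=ug(y_j)$.
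The remaining inequality $g(uy_1)-g(u)\le ug(y_1)$ is Lemma~\ref{lem:concave}(iii).
\end{proof}

\subsection{Reaching the threshold with two-class cuts}\label{ss:expansion}

For a separable impurity, the best $i$-expansion of a labeling $\sigma$ is a minimum $s$-$t$ cut in a hypergraph with EDVWs.
To see this, let $p_j=\gamma_e(\sigma^{-1}(j))$, and let $S\subseteq\V\setminus\sigma^{-1}(i)$ be the set of vertices that switch to $i$.
The new impurity of $e$ is
\[
\textstyle g\big(p_i+\gamma_e(S)\big)+\sum_{j\ne i}g\big(p_j-\gamma_e(S\cap\sigma^{-1}(j))\big).
\]
Each term is a concave function of a sum of EDVWs.
Subtracting its chord leaves a splitting function of the kind that \citet[Theorem~3.4]{ZS} reduce to a graph.
The chords and the label costs add up to a constant plus a modular function of $S$, which is represented by edges to the two terminals.
Under the chain inequality, these moves already reach the ratio $\rho$.

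\begin{theorem}\label{thm:expansion}
Let $G$ be an impurity that satisfies the chain inequality, with $\rho(G)<\infty$.
Put $B=\min_{\sigma^*}F_h(\sigma^*)$, so that $B\le\rho(G)\cdot\OPT$.
Every labeling $\sigma$ has an expansion $\sigma'$ with
\[
F_G(\sigma')-B\le(1-1/k)\big(F_G(\sigma)-B\big).
\]
In particular, a labeling that no expansion improves has cost at most $\rho(G)\cdot\OPT$.
\end{theorem}

\begin{proof}
Let $\sigma^*$ attain $B$, with classes $O_1,\dots,O_k$.
As in \citet{BVZ}, let $\sigma^i$ be obtained from $\sigma$ by giving label $i$ to all of $O_i$.
Each vertex takes its $\sigma^*$-label in one of these $k$ labelings and its $\sigma$-label in the others.

Fix a hyperedge $e$, and let $p$ be its vector of class weights under $\sigma$.
Put $o_i=\gamma_e(O_i)$, and define the vector $z^i$ by $z^i_j=\gamma_e(O_i\cap\sigma^{-1}(j))$.
The class weights under $\sigma^i$ arise from $(o_i,p-z^i)$ by merging two entries.
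By Lemma~\ref{lem:concave}(i) and~\eqref{e:chain}, the impurity of $e$ under $\sigma^i$ is at most
\[
h(o_i)+(1-o_i)\,G\Big(\frac{p-z^i}{1-o_i}\Big),
\]
where the second term is zero if $o_i=1$.
We have $\sum_i(1-o_i)=k-1$ and $\sum_i(p-z^i)=(k-1)p$.
By concavity, the second terms thus sum to at most $(k-1)G(p)$.
Adding all hyperedges and label costs gives $\sum_iF_G(\sigma^i)\le(k-1)F_G(\sigma)+B$.
Take $\sigma'$ to be the cheapest $\sigma^i$.
If no expansion improves $\sigma$, then $F_G(\sigma')\ge F_G(\sigma)$, which forces $F_G(\sigma)\le B$.
\end{proof}

\section{Examples}\label{s:examples}

Table~\ref{table:thresholds} applies the results to the four splitting functions of \citet{ZS}, to powers, and to entropies.
In this section, all lower bounds on $\tau$ are under the hardness assumptions.

\begin{table}[t]
\centering\small
\caption{Approximation thresholds of separable impurities. Lower bounds assume the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The first row is the known graph case.}
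\label{table:thresholds}
\begin{tabular}{llll}
\toprule
Penalty & Profile $g(t)$ & Range & Threshold $\tau(g)$\\
\midrule
Clique & $t(1-t)$ & & $2$\\
Star & $\min\{t,1-t\}$ & & $2$\\
Truncated & $\min\{t,1-t,\beta\}$ & $\beta\to0$ & $(1+o(1))\ln(1/\beta)$\\
Asymmetric & $\min\{t/b,(1-t)/(1-b)\}$ & $0<b<1/2$ & $\Theta(\ln(1/b))$\\
 & & $1/2\le b<1$ & $1/(1-b)$\\
Power & $\min\{t,1-t\}^q$ & $0<q<1$ & between $1/q$ and $1/q+1$\\
Shannon entropy & $-t\ln t$ & & $2$\\
Tsallis entropy & $(t-t^q)/(q-1)$ & $0<q<1$ & between $1/(1-2^{-q})$ and $2/q$\\
 & & $q>1$ & $\max\{2,q\}$\\
\bottomrule
\end{tabular}
\end{table}

Two observations give $\rho$ in every row.
\begin{enumerate}
\item[(a)] If $d(t)=g(t)-g(1-t)$ is concave on $[0,\frac12]$, then $\rho=2$.
Indeed, $d$ vanishes at $0$ and $\frac12$, so it is non-negative and subadditive on this interval.
If an entry $a_1$ exceeds $\frac12$, then $d(a_1)=-d(1-a_1)\ge-\sum_{i\ge2}d(a_i)$.
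Thus $\sum_id(a_i)\ge0$ for every $a$.
\item[(b)] If $g(1-t)\le r\,g(t)$ for all $t$, and $g(1-t)/g(t)\to r$ as $t\to0$, then $\rho=1+r$.
The supremum is approached by uniform vectors of growing length.
\end{enumerate}

\emph{Symmetric profiles.}
The clique and star profiles satisfy parts (i) and (ii) of Lemma~\ref{lem:chain}, respectively, so both have threshold $2$.
The truncated profile with $\beta\le\frac12$ has $\Lambda=1+\ln(1/(2\beta))$, and~\eqref{e:symmetric} applies.
The power profile has $\lambda(t)=1/q$ for all $t\le\frac12$.
Its lower bound follows from~\eqref{e:refined} by letting $t_0\to0$ and then $m\to\infty$.

\emph{The asymmetric profile.}
For $b\ge\frac12$, Lemma~\ref{lem:chain}(ii) applies, and (b) holds with $r=b/(1-b)$.
For $b<\frac12$, the function $g(1-t)$ is linear on $[0,\frac12]$, so (a) gives $\rho=2$.
Since $\frac12\le g\le1$ on $[b,\frac12]$ and $I(b)=1$, we have $\Lambda=\Theta(\ln(1/b))$, and~\eqref{e:general} applies.

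\emph{Entropies.}
Regard Shannon entropy as the case $q=1$ of the Tsallis family.
For all $q>0$ we have $g''(t)=-qt^{q-2}$.
Hence Lemma~\ref{lem:chain}(i) applies for $q\ge1$, and (a) applies for $q\le2$.
For $q\ge2$, Bernoulli's inequality gives
\[
(1-t)\big(1-(1-t)^{q-1}\big)\le(q-1)t(1-t)\le(q-1)(t-t^q),
\]
so (b) holds with $r=q-1$.
By Theorem~\ref{thm:exact}, $\tau=\max\{2,q\}$ for all $q\ge1$.

For $q<1$, the first bound in~\eqref{e:geometric} with $m=2$ and $M=1$ equals $1/(1-2^{-q})$.
In the other direction, $\Delta(x,y)=(x^q+y^q-(x+y)^q)/(1-q)$ is itself concave.
Its Hessian is negative semidefinite because the Cauchy--Schwarz inequality gives
\[
(\xi+\eta)^2\le(x^{2-q}+y^{2-q})(x^{q-2}\xi^2+y^{q-2}\eta^2)\le(x+y)^{2-q}(x^{q-2}\xi^2+y^{q-2}\eta^2).
\]
Thus $\Delta$ is a splitting bound.
Its transform is $h/q$, so $\tau\le2/q$.
Since $1/(1-2^{-q})>2$, a Tsallis entropy has threshold $2$ precisely when $1\le q\le2$.
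The two ends of this range are Shannon entropy and the clique penalty.

\emph{Reflection.}
The profiles $g(t)$ and $g(1-t)$ define the same objective for $k=2$, but their thresholds can be very different.
Reflecting a Tsallis profile with $q<1$ gives $\rho=\infty$, as uniform vectors show, so the reflected profile admits no constant ratio.

\emph{A non-separable family.}
For $1<p\le\infty$, the impurity $1-\|a\|_p$ satisfies the chain inequality, since the triangle inequality gives
$\|(1-u,u\|y\|_p)\|_p\ge\|(1-u,u)\|_p-u(1-\|y\|_p)$.
Its threshold is therefore $\rho(G)$.

\section{Conclusion}\label{s:end}

Concavity suffices for two-class hypergraph cuts with EDVWs, but with many classes and label costs the shape of the profile matters.
Under the hardness assumptions, the parameters $\rho$ and $\Lambda$ determine the approximation threshold of every profile up to a constant factor.
The parameter $\Lambda$ determines it asymptotically for symmetric profiles, and $\rho$ determines it exactly under the chain inequality.
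Several questions remain:
(i) What is the exact threshold when the chain inequality fails? In particular, is it $1/(1-2^{-q})$ for Tsallis entropies with $q<1$?
(ii) Which impurities admit a constant ratio when they are not bounded by a multiple of $\sum_ih(a_i)$?
(iii) Our upper bounds cover multiway cuts with fixed terminals, but our lower bounds need lists of allowed labels. How does the threshold of the terminal problem depend on $g$?

\begin{thebibliography}{99}
\small

\bibitem[Barman et~al.(2021)]{BFF}
Barman S, Fawzi O, Ferm\'e P (2021) Tight approximation guarantees for concave coverage problems. In: STACS.

\bibitem[Bavarian et~al.(2020)]{BGH}
Bavarian M, Ghazi B, Haramaty E, Kamath P, Rivest RL, Sudan M (2020) Optimality of correlated sampling strategies. Theory of Computing 16.

\bibitem[Boykov et~al.(2001)]{BVZ}
Boykov Y, Veksler O, Zabih R (2001) Fast approximate energy minimization via graph cuts. IEEE Trans Pattern Anal Mach Intell 23(11).

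\bibitem[Boykov et~al.(2015)]{BIOB}
Boykov Y, Isack H, Olsson C, Ben Ayed I (2015) Volumetric bias in segmentation and reconstruction: secrets and solutions. In: ICCV.

\bibitem[Cardinal et~al.(2008)]{CFJ}
Cardinal J, Fiorini S, Joret G (2008) Tight results on minimum entropy set cover. Algorithmica 51(1).

\bibitem[Chekuri and Ene(2011a)]{CEa}
Chekuri C, Ene A (2011a) Submodular cost allocation problem and applications. In: ICALP. arXiv:1105.2040.

\bibitem[Chekuri and Ene(2011b)]{CEb}
Chekuri C, Ene A (2011b) Approximation algorithms for submodular multiway partition. In: FOCS.

\bibitem[Chitra and Raphael(2019)]{CR}
Chitra U, Raphael BJ (2019) Random walks on hypergraphs with edge-dependent vertex weights. In: ICML.

\bibitem[Ene and Vondr\'ak(2014)]{EV}
Ene A, Vondr\'ak J (2014) Hardness of submodular cost allocation: lattice matching and a simplex coloring conjecture. In: APPROX.

\bibitem[Ene et~al.(2013)]{EVW}
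Ene A, Vondr\'ak J, Wu Y (2013) Local distribution and the symmetry gap: approximability of multiway partitioning problems. In: SODA. Full version arXiv:1503.03905.

\bibitem[Feige(1998)]{Feige}
Feige U (1998) A threshold of $\ln n$ for approximating set cover. J ACM 45(4).

\bibitem[Godsil and Meagher(2016)]{GM}
Godsil C, Meagher K (2016) Erd\H{o}s--Ko--Rado Theorems: Algebraic Approaches. Cambridge University Press.

\bibitem[Gould et~al.(2009)]{GAK}
Gould S, Amat F, Koller D (2009) Alphabet SOUP: a framework for approximate energy minimization. In: CVPR.

\bibitem[Gupta et~al.(2009)]{GSD}
Gupta R, Sarawagi S, Diwan AA (2009) Generalized collective inference with symmetric clique potentials. arXiv:0907.0589.

\bibitem[Khot(2002)]{Khot}
Khot S (2002) On the power of unique 2-prover 1-round games. In: STOC.

\bibitem[Kleinberg and Tardos(2002)]{KT}
Kleinberg J, Tardos \'E (2002) Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. J ACM 49(5).

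\bibitem[Kohli et~al.(2009)]{KLT}
Kohli P, Ladick\'y L, Torr PHS (2009) Robust higher order potentials for enforcing label consistency. Int J Comput Vis 82(3).

\bibitem[Li and El~Gamal(2018)]{LE}
Li CT, El Gamal A (2018) Strong functional representation lemma and applications to coding theorems. IEEE Trans Inf Theory 64(11).

\bibitem[Manokaran et~al.(2008)]{MNRS}
Manokaran R, Naor J, Raghavendra P, Schwartz R (2008) SDP gaps and UGC hardness for multiway cut, 0-extension, and metric labeling. In: STOC.

\bibitem[Mirzakhani and Vondr\'ak(2016)]{MV}
Mirzakhani M, Vondr\'ak J (2016) Sperner's colorings and optimal partitioning of the simplex. arXiv:1611.08339.

\bibitem[Veldt et~al.(2022)]{VBK}
Veldt N, Benson AR, Kleinberg J (2022) Hypergraph cuts with general splitting functions. SIAM Review 64(3).

\bibitem[Zhu and Segarra(2022)]{ZS}
Zhu Y, Segarra S (2022) Hypergraph cuts with edge-dependent vertex weights. arXiv:2201.06084.

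\end{thebibliography}
\end{document}
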